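# Estimating the Label Accuracy of Any Crowdsourcing Inference Algorithm using Reruns

Claude

*Autonomous unpublished manuscript*

## Abstract

A data requester who infers true labels from crowd reports needs to know how many of the inferred labels are correct. We ask whether a single estimator can tell her this for every inference algorithm, without ground truth, even if the algorithm overfits or is unstable. In the one-coin model with $N$ workers and $M$ tasks, the answer is yes whenever the three strongest sources of information are comparable, however weak they are. Our estimator reruns the algorithm as a black box, uses $3K$ spare unlabeled tasks, and recovers the realized accuracy, up to the usual label flip, with error $O((1/K+\log N/M)^{1/4})$. This rate is minimax optimal when $K$ is a constant fraction of $M$. Thus order $\log N$ tasks suffice for a fixed small error, whereas any estimator that cannot rerun the algorithm needs order $N^{2/3}$.

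## 1. Introduction

### 1.1. Motivation

The manuscript *Incentivizing High Quality Crowdsourcing Information using Bayesian Inference and Reinforcement Learning* (Anonymous) adjusts payments according to the estimated accuracy of the inferred labels. It reports that, with ten nearly random workers, EM claims an accuracy near $0.9$ when the truth is near $0.5$. Its remedy is to replace EM by a Gibbs sampler whose self-assessment is empirically less biased. This leaves two gaps.

- **The assessment is tied to one algorithm.** A requester who prefers another aggregator has no guarantee. She also cannot treat its output as a fixed classifier, because each inferred label may depend on the whole table of reports.
- **The assessment relies on learning the workers.** The later version of the manuscript (Hu et al., 2018) states convergence under a signal-strength condition that excludes the nearly random example above. In a large weak crowd, the individual accuracies may not be learnable at all.

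We therefore ask whether assessment can be separated from inference. Given an arbitrary inference algorithm, can the requester estimate the accuracy of the particular labels it has just returned?

### 1.2. Contribution

- **A conversion from one run to a rule.** From reruns and $K$ spare unlabeled tasks, we build a rule whose accuracy on fresh tasks is within $O(K^{-1/4})$ of the realized in-sample accuracy of the run. This holds for every algorithm and every distribution of i.i.d. tasks.
- **The minimax rate.** Scoring this rule without ground truth gives our estimator, and we prove a matching lower bound. A polynomial-time variant needs only $5K$ reruns, at a slower polynomial rate.
- **The necessity of reruns.** An estimator that sees only the reports and the inferred labels needs exponentially more tasks. This covers every method that refits the workers' accuracies and then scores the submitted labels.

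## 2. Related Work

*Estimating workers.* The model goes back to Dawid and Skene (1979). Jaffe et al. (2015), Zhang et al. (2016) and Bonald and Combes (2017) estimate its parameters with guarantees. We borrow from the last paper the use of a strongly correlated triple of workers. Proposition 4 shows that parameter estimation alone cannot give our result.

*Unsupervised risk estimation.* Donmez et al. (2010) posed the problem of estimating a predictor's risk without labels. Balasubramanian et al. (2011) treat linear classifiers with Gaussian margins. The closest result is that of Steinhardt and Liang (2016), whose sample size is independent of the dimension. It requires a fixed predictor and a loss that decomposes over three known informative views. We allow labels fitted arbitrarily to the evaluation data, and we need no informative view. We know of no earlier guarantee for the realized accuracy of an arbitrary inference algorithm.

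*Techniques.* Pairing each sample with a spare and bounding the information about which was used comes from Steinke and Zakynthinou (2020). Soloff et al. (2024) show that averaging over resamples stabilizes any algorithm, and stability is the classical route to leave-one-out bounds (Bousquet and Elisseeff, 2002). Averaging, however, forgets the realized run. We retain it by conditioning on a few output labels, in the spirit of the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). Dividing out a reference's noise level follows Natarajan et al. (2013). The lower bounds use standard testing arguments (Tsybakov, 2009).

## 3. Problem Formulation

Each of $N\ge3$ workers labels every task. A task is a pair $(Y,z)$, where $z\in\{\pm1\}$ is the hidden true label and $Y\in\{\pm1\}^N$ is the column of reports. Tasks are i.i.d. Worker $i$ is correct with probability $p_i$, independently of $z$ and of the other workers. Put
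$$\theta_i=2p_i-1,\qquad \theta_0=\mathbb Ez .$$
All these parameters are unknown.

Let $\theta_{(1)}\ge\theta_{(2)}\ge\theta_{(3)}$ be the three largest of $|\theta_0|,\dots,|\theta_N|$. For $0<\kappa\le1$, call the crowd **$\kappa$-regular** if
$$\theta_{(2)}\theta_{(3)}\ge\kappa\,\theta_{(1)}^2. \tag{1}$$
This places no lower bound on quality. With balanced classes, identical workers are $1$-regular, even if they report pure noise. Some such condition is needed: with balanced classes, one perfect worker among random ones is indistinguishable from a wholly random crowd.

An **inference algorithm** is any randomized map from a table $(Y_1,\dots,Y_M)$ to labels $\tilde z\in\{\pm1\}^M$. It is fixed before the tasks are drawn, and may have correct or incorrect knowledge of the workers built in. The requester runs it on a batch of $M$ tasks. Define
$$c_j=z_j\tilde z_j,\qquad O=\frac1M\sum_{j=1}^Mc_j,\qquad A=\frac{1+O}2,\qquad A^*=\frac{1+|O|}2 . \tag{2}$$
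Thus $A$ is the realized label accuracy. Negating $z$ and all the $\theta_i$ leaves the reports unchanged, so our target is $A^*=\max(A,1-A)$. We also recover $A$ when some known rule, such as majority vote, beats chance by a margin.

The requester has the reports on $3K$ **spare tasks**, where $1\le K\le M/2$. She can obtain these by withholding them from the algorithm. She may rerun the algorithm on tables of her choice, and she never sees a true label. Throughout,
$$\eta=\left(\frac1K+\frac{\log N}M\right)^{1/2},$$
and $\lesssim$ hides only absolute constants.

## 4. Accuracy Estimator for Crowdsourcing

A **rule** is a function $f:\{\pm1\}^N\to[-1,1]$. A call to $f$ at $y$ returns an independent random number in $[-1,1]$ with mean $f(y)$. The **advantage** of $f$ is $\mu(f)=\mathbb E[zf(Y)]$, computed on a fresh task with $f$ held fixed.

Our estimator first builds a rule with $\mu(f)\approx O$ and then estimates $|\mu(f)|$. There are two challenges. First, the algorithm may be unstable. For example, it may return good labels or random ones according to the parity of the table, in which case an average over reruns describes neither outcome. Second, there may be no worker strong enough to serve as a reference.

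### 4.1. Imitation Rule

Set $t=\lceil\sqrt K\rceil$. Choose disjoint sets $J,I\subseteq\{1,\dots,M\}$ uniformly at random, with $|J|=K$ and $|I|=t$. Pair the task in each slot $j\in J$ with its own spare task.

A **rerun** fills each slot of $J$ with a uniformly chosen member of its pair, keeps the other columns, and runs the algorithm with fresh randomness. A **$(j,y)$-rerun** does the same but puts the column $y$ in slot $j$. The **signature** of a run is its vector of labels on $I$. Let $B$ be the signature of the real run.

> **Algorithm 1** One call to the imitation rule $f_B$
>
> 1: **Input:** a column $y$
> 2: Draw $j$ uniformly from $J$
> 3: **repeat** at most $R=K2^t$ times
> 4: &emsp; Perform a $(j,y)$-rerun
> 5: &emsp; **if** its signature equals $B$, **return** its label for slot $j$
> 6: **return** $0$

The signature is long enough that runs sharing it have similar accuracy. It is short enough that matching it says little about any single paired slot.

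### 4.2. Scoring a Rule

We first treat the class prior as worker $0$. For each task, draw a uniform sign $s$ and set $X=s(1,Y)$, with coordinates $0,\dots,N$. Given a rule $f$, define the odd function
$$\Phi(x)=x_0f(x_0x_1,\dots,x_0x_N).$$
We form two estimates of $|\mu(f)|$.

**Swap estimate.** Group the remaining $2K$ spare tasks into $K$ pairs. In each pair $(X,X')$, exchange $X_i$ and $X_i'$ with probability $1/2$, independently for each $i$. Call the resulting columns $U,V$. Let $\tilde Q$ be the average of $2\Phi(U)\Phi(V)$ over the pairs, and put
$$g_0=\sqrt{\max(\tilde Q,0)} .$$

**Reference estimate.** For $i\ne k$, let $\tilde\Gamma_{ik}$ be the average of $X_iX_k$ over the batch. Choose a triple $\{a,a',a''\}$ that maximizes the smallest of its three values $|\tilde\Gamma_{ik}|$. Name its members so that this smallest value is $\gamma=|\tilde\Gamma_{a'a''}|$.

Write $\Phi=\Phi_0+x_a\Phi_1$, where $\Phi_0$ and $\Phi_1$ do not depend on $x_a$. They are the half-sum and half-difference of $\Phi$ at $x_a=\pm1$. Let $\tilde m_0$ and $\tilde m_1$ be the averages of $X_a\Phi_0(X)$ and $\Phi_1(X)$ over $K$ of those $2K$ spare tasks. When $\gamma>0$, put
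$$\tilde\vartheta=\sqrt{|\tilde\Gamma_{aa'}\tilde\Gamma_{aa''}|/\gamma},\qquad g_1=\bigl|\tilde m_0/\tilde\vartheta+\tilde\vartheta\,\tilde m_1\bigr| .$$

The **score** of $f$, which takes $4K$ calls, is
$$\tilde g(f)=\begin{cases}g_0&\text{if }\gamma<\eta+\sqrt\eta\,g_0,\\ g_1&\text{otherwise.}\end{cases} \tag{3}$$
Our estimator, which does not need to know $\kappa$, is
$$\tilde A=\tfrac12+\tfrac12\min\{1,\tilde g(f_B)\}. \tag{4}$$

### 4.3. A Variant with Few Reruns

Ridge regression can replace exact matching of signatures. Take $t=K$ and $\lambda=\eta^{1/3}$, and scale signatures to unit length. Let $v$ be the scaled signature of the real run. Let $\tilde S$ be the average of $v'v'^{\top}$ over the scaled signatures $v'$ of $K$ reruns, and put $w=\lambda(\tilde S+\lambda)^{-1}v$.

A call to the rule $f_{\rm lin}$ at $y$ draws $j\in J$ uniformly and performs one $(j,y)$-rerun. If that rerun has labels $\tilde z'$ and scaled signature $v'$, the call returns $\tilde z'_j\langle w,v'\rangle$. This lies in $[-1,1]$ because $w$ has length at most one. Set
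$$\tilde A_{\rm lin}=\tfrac12+\tfrac12\min\{1,\tilde g(f_{\rm lin})/\lambda\}. \tag{5}$$

## 5. Theoretical Analysis

Let $n=M+3K$ be the total number of tasks. We prove two upper bounds and two lower bounds.

**Proposition 1.** *For every inference algorithm and every $\kappa$-regular crowd,*
$$\mathbb E|\tilde A-A^*|\lesssim\frac1\kappa\left(\frac1K+\frac{\log N}M\right)^{1/4}.$$
*If a known rule has advantage at least $\mu_0>0$, then $A$ itself can be estimated, with this bound divided by $\mu_0$.*

**Proposition 2.** *The estimator $\tilde A_{\rm lin}$ uses $5K$ reruns and polynomial additional time. For every inference algorithm and every $\kappa$-regular crowd,*
$$\mathbb E|\tilde A_{\rm lin}-A^*|\lesssim\frac1\kappa\left(\frac1K+\frac{\log N}M\right)^{1/12}.$$

**Proposition 3.** *There is an inference algorithm for which every estimator of $A^*$, even one that knows the algorithm, has expected absolute error at least*
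$$\tfrac1{13}\min\{1,(\log N/n)^{1/4}\}-M^{-1/2}$$
*on some $1$-regular crowd.*

**Proposition 4.** *Suppose $N\ge n^{3/2}$. Every estimator of $A^*$ that sees only the $n$ columns and the inferred labels has expected absolute error at least $1/30-M^{-1/2}$ for some inference algorithm and some $1$-regular crowd.*

Fix $\kappa$, and let $M$ be large and $K\ge M/(2\log N)$. Propositions 1 and 3 then show that the minimax error has order
$$\min\{1,(\log N/M)^{1/4}\}.$$
For a target error $\epsilon$, it suffices to have a batch of order $\epsilon^{-4}\log N$ or larger, together with $O(\epsilon^{-4})$ spare tasks. The numbers of spare tasks and reruns then depend on neither $M$ nor $N$.

### 5.1. Proof for Proposition 1

We first analyze the imitation rule. This step does not use the worker model.

**Proposition 5.** *For every distribution of $(Y,z)$ and every inference algorithm,*
$$\mathbb E|\mu(f_B)-O|\le16K^{-1/4}.$$

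For $j\in J$, order the two paired tasks by a fair coin, giving $P_j=(T_j^0,T_j^1)$. Let $\sigma_j\in\{0,1\}$ be the position of the batch task. The **pool** $\mathcal P$ consists of $I$, $J$, these pairs, and the batch tasks outside $J$, all with their true labels. The vector $\sigma$ is uniform and independent of $\mathcal P$. Hence, given $\mathcal P$, the real run has the law of a rerun.

For a vector-valued function $u$ of the pool, write $\|u\|^2=\mathbb E|u|_2^2$. Let $u^{(l)}$ be its value after $P_l$ is replaced by an independent copy. Let $\mathbb E_l$ average over $P_l$, and put $\Delta_lu=u-\mathbb E_lu$. The $\Delta_l$ are commuting orthogonal projections, and $\|\Delta_lu\|^2=\frac12\|u-u^{(l)}\|^2$. When using these operators we condition on $I$ and $J$. Sums and averages over $j,l$ run over $J$.

The first lemma is the standard variance calculation for leave-one-out sums.

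**Lemma 1.** $\bigl\|\sum_j\Delta_ju_j\bigr\|^2\le\sum_{j,l}\|\Delta_lu_j\|^2$.

*Proof.* We have $\langle\Delta_ju_j,\Delta_lu_l\rangle=\langle\Delta_lu_j,\Delta_ju_l\rangle\le\frac12\|\Delta_lu_j\|^2+\frac12\|\Delta_ju_l\|^2$. Sum over $j$ and $l$. □

**Lemma 2.** *Let $D$ take at most $m$ values and be a function of a rerun's output and of the tasks placed in its table. Let $r$ be the vector with entries $\sqrt{\Pr(D=d\mid\mathcal P)}$. Let $r^{l,s}$ be the same vector with the further condition $\sigma_l=s$. Then*
$$\sum_l\|r-r^{(l)}\|^2\le\sum_l\|r^{l,0}-r^{l,1}\|^2\le4\log m .$$

*Proof.* Fix $\mathcal P$. The inequality $\mathrm{KL}(\pi\|\pi')\ge\sum_d(\sqrt{\pi_d}-\sqrt{\pi'_d})^2$ bounds the mutual information from below:
$$\mathrm I(\sigma_l;D)\ge\tfrac12\sum_s|r^{l,s}-r|_2^2\ge\tfrac14|r^{l,0}-r^{l,1}|_2^2 .$$
The $\sigma_l$ are independent, so $\sum_l\mathrm I(\sigma_l;D)\le\mathrm I(\sigma;D)\le\log m$. This proves the second inequality.

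For the first, fix all of the pool except $P_l$. Then $r^{l,s}=\Psi(T_l^s)$ for a single function $\Psi$, and entrywise
$$r=\sqrt{\tfrac12\Psi(T_l^0)^2+\tfrac12\Psi(T_l^1)^2}.$$
Let $(\hat T^0,\hat T^1)$ be the replacement pair. The triangle inequality in $\mathbb R^2$ gives
$$|r-r^{(l)}|_2^2\le\tfrac12\sum_s|\Psi(T_l^s)-\Psi(\hat T^s)|_2^2 .$$
The four tasks are i.i.d., so the right side has expectation $\|r^{l,0}-r^{l,1}\|^2$. □

*Proof of Proposition 5.* Let $c_I$ and $c_J$ be the averages of $c_j$ over $I$ and $J$. Put $\ell=(t+1)\log2$.

**Step 1: the pool and signature nearly determine $O$.** Both $c_I$ and $c_J$ are means of random samples from $c_1,\dots,c_M$. Hence
$$\|c_I-O\|\le t^{-1/2},\qquad\|c_J-O\|\le K^{-1/2}. \tag{6}$$
Since $c_I$ is a function of $(\mathcal P,B)$, we have $\|\mathbb E[O\mid\mathcal P,B]-O\|\le t^{-1/2}$. Therefore
$$\mathbb E\bigl|\mathbb E[c_J\mid\mathcal P,B]-O\bigr|\le t^{-1/2}+K^{-1/2}. \tag{7}$$

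Define vectors indexed by signatures $b$:
$$p(b)=\Pr(B=b\mid\mathcal P),\qquad \alpha_j(b)=\mathbb E[c_j\mathbf 1(B=b)\mid\mathcal P].$$
Write $f_b$ for the rule of Algorithm 1 with target signature $b$. It remains to bound
$$\mathbb E\bigl|\mu(f_B)-\mathbb E[c_J\mid\mathcal P,B]\bigr|=\mathbb E\sum_b\bigl|p(b)\mu(f_b)-\operatorname{avg}_j\alpha_j(b)\bigr| . \tag{8}$$
We compare both terms on the right with $\operatorname{avg}_j\mathbb E_j\alpha_j(b)$.

**Step 2: replacing a used task by a fresh one.** Entrywise, put $r=\sqrt p$ and $u_j=\alpha_j/r$, with $0/0=0$. Then $\|r\|=1$ and $\|u_j\|\le1$. If $x_\pm=\sqrt{\Pr(B=b,c_j=\pm1\mid\mathcal P)}$, then
$$u_j(b)=\frac{x_+^2-x_-^2}{\sqrt{x_+^2+x_-^2}} .$$
In polar coordinates this function is $\varrho\cos2\varphi$, so it is $2$-Lipschitz in $(x_+,x_-)$. Lemma 2 with $D=(B,c_j)$ therefore gives $\sum_l\|\Delta_lu_j\|^2\le8\ell$. By Lemma 1,
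$$\|\operatorname{avg}_j\Delta_ju_j\|\le\sqrt{8\ell/K}.$$

Let $\mathbb E'$ average over the replacement pair. Entrywise,
$$\Delta_j\alpha_j=r\,\Delta_ju_j+\mathbb E'\bigl[(r-r^{(j)})u_j^{(j)}\bigr].$$
Apply Cauchy–Schwarz to each term, and Lemma 2 with $D=B$ to the second:
$$\mathbb E\sum_b\bigl|\operatorname{avg}_j\Delta_j\alpha_j(b)\bigr|\le\sqrt{8\ell/K}+\operatorname{avg}_j\|r-r^{(j)}\|\le(\sqrt8+2)\sqrt{\ell/K}. \tag{9}$$

**Step 3: identifying the rule.** Let $q_j(b,y)$ be the probability that a $(j,y)$-rerun has signature $b$. Let $h_j(b,y)$ be its mean label in slot $j$ given that event, or $0$ if the event is null. Neither depends on $P_j$. For a fresh task $(Y,z)$,
$$\mathbb E_j\alpha_j(b)=\mathbb E_{Y,z}[z\,q_j(b,Y)h_j(b,Y)],\qquad f_b=\operatorname{avg}_j\bigl[1-(1-q_j)^R\bigr]h_j .$$
Using $|h_j|\le1$ and $q(1-q)^R\le1/R$, we obtain
$$\sum_b\bigl|p(b)\mu(f_b)-\operatorname{avg}_j\mathbb E_j\alpha_j(b)\bigr|\le\operatorname{avg}_j\mathbb E_Y\sum_b|p(b)-q_j(b,Y)|+\frac{2^t}R . \tag{10}$$

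Let $Y_j^0,Y_j^1$ be the columns of $P_j$. Then $p(b)=\frac12\sum_sq_j(b,Y_j^s)$, and $Y,Y_j^0,Y_j^1$ are i.i.d. Thus
$$\mathbb E\sum_b|p(b)-q_j(b,Y)|\le\mathbb E\sum_b|q_j(b,Y_j^0)-q_j(b,Y_j^1)|\le2\|r^{j,0}-r^{j,1}\| ,$$
where the last step is Cauchy–Schwarz. By Lemma 2, the expectation of (10) is at most $4\sqrt{\ell/K}+1/K$.

Combining (7)–(10) gives
$$\mathbb E|\mu(f_B)-O|\le(\sqrt8+6)\sqrt{\ell/K}+t^{-1/2}+K^{-1/2}+K^{-1}.$$
Since $t\ge\sqrt K$ and $\ell\le3\sqrt K\log2$, this is at most $16K^{-1/4}$. □

We next analyze the score.

**Proposition 6.** *Let the crowd be $\kappa$-regular, and let the possibly random rule $f$ be independent of the last $2K$ spare tasks. Then $\mathbb E\bigl|\tilde g(f)-|\mu(f)|\bigr|\lesssim\sqrt\eta/\kappa$.*

*Proof.* Write $\mu=\mu(f)$, $g=|\mu|$ and $\theta_*=\theta_{(1)}$. Put $\zeta=sz$. Then $X_i=\zeta\xi_i$, where $\zeta$ is uniform, the signs $\zeta,\xi_0,\dots,\xi_N$ are independent, and $\mathbb E\xi_i=\theta_i$. Moreover $\mu=\mathbb E[\zeta\Phi(X)]=\mathbb E\Phi(\xi)$.

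**Swap identity.** With probability $1/2$, the two tasks in a pair have the same $\zeta$. Then $U$ and $V$ are conditionally independent copies of $X$. Since $\Phi$ is odd, $\Phi(U)\Phi(V)$ has mean $\mu^2$.

Otherwise the pairs $(U_i,V_i)$ are independent over $i$, with $\mathbb EU_i=\mathbb EV_i=0$ and $\mathbb EU_iV_i=-\theta_i^2$. Expand $\Phi(x)=\sum_{|S|\text{ odd}}\hat\Phi(S)\prod_{i\in S}x_i$. The mean of $\Phi(U)\Phi(V)$ is then
$$-\sum_{|S|\text{ odd}}\hat\Phi(S)^2\prod_{i\in S}\theta_i^2,$$
which lies in $[-\theta_*^2,0]$ by Parseval's identity. So $Q=2\mathbb E[\Phi(U)\Phi(V)]$ satisfies
$$g^2-\theta_*^2\le Q\le g^2 . \tag{11}$$

**Reference identity.** Let $m_0=\mathbb E[X_a\Phi_0(X)]$, $m_1=\mathbb E\Phi_1(X)$ and $\vartheta=|\theta_a|$. Independence of $\xi_a$ gives $m_0=\theta_a\mathbb E[\zeta\Phi_0]$ and $\mu=\mathbb E[\zeta\Phi_0]+\theta_am_1$. Hence
$$|m_0|\le\vartheta(g+\theta_*),\qquad g=|m_0/\vartheta+\vartheta m_1|\quad\text{if }\vartheta>0. \tag{12}$$

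**Sampling error.** Let $e$ be the largest of $|\tilde Q-Q|$, $|\tilde m_0-m_0|$, $|\tilde m_1-m_1|$ and all $|\tilde\Gamma_{ik}-\theta_i\theta_k|$. Conditional on $f$ and $a$, the first three have mean squares at most $4/K$, $1/K$ and $1/K$. Hoeffding's inequality and a union bound handle the rest, giving $\mathbb Ee^2\lesssim\eta^2$.

Put $\rho=1+e/\eta$, so that $\mathbb E\rho^2\lesssim1$. It suffices to prove the deterministic bound $|\tilde g-g|\lesssim\rho^2\sqrt\eta/\kappa$. By (11), (1) and the choice of the triple,
$$g_0^2\le g^2+e,\qquad g^2\le g_0^2+e+\theta_*^2,\qquad\kappa\theta_*^2\le\gamma+e . \tag{13}$$

*Case 1: $\gamma<\eta+\sqrt\eta\,g_0$.* By (13), $g_0\le g+\rho\sqrt\eta$ and
$$g^2\le g_0^2+(2\rho\eta+\sqrt\eta\,g_0)/\kappa\le(g_0+2\rho\sqrt\eta/\kappa)^2 .$$
This proves the bound. In the remaining cases $\tilde g=g_1$, and
$$\gamma\ge\eta,\qquad g_0\le\gamma/\sqrt\eta,\qquad\tilde\vartheta\ge\sqrt\gamma .$$

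*Case 2: $e\le\gamma/2$.* Each true correlation within the triple is within a factor $1\pm e/\gamma$ of its estimate. So $\vartheta>0$, and both $\vartheta/\tilde\vartheta$ and its reciprocal are $1+O(e/\gamma)$. By (12),
$$|g_1-g|\lesssim\frac e{\sqrt\gamma}+\frac e\gamma(g+\theta_*).$$
By (13), $g+\theta_*\lesssim g_0+\sqrt{\gamma/\kappa}$. The error is therefore $\lesssim e/\sqrt{\kappa\eta}\le\rho\sqrt{\eta/\kappa}$.

*Case 3: $e>\gamma/2$.* Now $g_0\le2\rho\sqrt\eta$ and $\theta_*^2\le3\rho\eta/\kappa$, so $g+\theta_*\lesssim\rho\sqrt{\eta/\kappa}$. By (12), $|\tilde m_0|\lesssim\rho^2\eta/\kappa$. Also $|\tilde m_1|\le1$ and
$$\sqrt\eta\le\tilde\vartheta\le(\theta_*^2+e)/\sqrt\eta .$$
Thus $g$ and $g_1$ are both $\lesssim\rho^2\sqrt\eta/\kappa$. □

Since $K^{-1/4}\le\sqrt\eta$, Propositions 5 and 6 give the first claim of Proposition 1.

For the second claim, let $h$ be the known rule, and put $x=\mu(f_B)$ and $y=\mu(h)\ge\mu_0$. Score the rules $(f_B+h)/2$ and $(f_B-h)/2$, and give $\tilde g(f_B)$ the sign of the difference of their scores. That difference estimates
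$$\tfrac12|x+y|-\tfrac12|x-y|=\operatorname{sgn}(x)\min(|x|,y).$$
A wrong sign costs at most an extra $2|x|$. It occurs only if the two scoring errors sum to at least $\mu_0|x|$. The extra expected error is therefore $\lesssim\sqrt\eta/(\kappa\mu_0)$. □

### 5.2. Proof for Proposition 2

Forming $\tilde S$ takes $K$ reruns and scoring takes $4K$. We may assume $\eta\le1$, since otherwise the bound is trivial. Put
$$S=\mathbb E[vv^\top\mid\mathcal P],\qquad G_j=\mathbb E[c_jv\mid\mathcal P],\qquad G=\operatorname{avg}_jG_j .$$
The vector $x^*=(S+\lambda)^{-1}G$ minimizes
$$\mathbb E[(c_J-\langle x,v\rangle)^2\mid\mathcal P]+\lambda|x|_2^2 .$$
Compare it with the unit vector $x=(z_j)_{j\in I}/\sqrt K$, for which $\langle x,v\rangle=c_I$. By (6) with $t=K$,
$$\mathbb E|\langle x^*,v\rangle-O|\le\sqrt{\lambda+4/K}+K^{-1/2}. \tag{14}$$

Let $G_j^{l,s}$ be $G_j$ with the further condition $\sigma_l=s$. Given $\mathcal P$, the vectors $\frac12(G_j^{l,0}-G_j^{l,1})$ are the first-order Fourier coefficients in $\sigma$ of the unit vector $c_jv$. Bessel's inequality gives $\sum_l|G_j^{l,0}-G_j^{l,1}|_2^2\le4$.

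Given all of the pool except $P_l$, the two vectors $G_j^{l,s}$ are i.i.d. and their average is $G_j$. Hence $\|\Delta_lG_j\|^2=\frac14\|G_j^{l,0}-G_j^{l,1}\|^2$. Lemma 1 now yields
$$\|\operatorname{avg}_j\Delta_jG_j\|\le K^{-1/2}. \tag{15}$$

By construction,
$$\mu(f_{\rm lin})/\lambda=\bigl\langle(\tilde S+\lambda)^{-1}v,\ G-\operatorname{avg}_j\Delta_jG_j\bigr\rangle .$$
We have $|G|_2\le1$ and $\mathbb E\|\tilde S-S\|_F\le K^{-1/2}$. The matrices $(\tilde S+\lambda)^{-1}$ and $(S+\lambda)^{-1}$ differ in operator norm by at most $\|\tilde S-S\|_F/\lambda^2$. Combining these facts with (14), (15) and Proposition 6,
$$\mathbb E|\tilde A_{\rm lin}-A^*|\lesssim\sqrt\lambda+\frac1{\lambda^2\sqrt K}+\frac{\sqrt\eta}{\kappa\lambda}\lesssim\frac{\eta^{1/6}}\kappa . \qquad\square$$

### 5.3. Proof for Proposition 3

Both lower bounds take $\theta_0=0$ and use the following two facts.

First, let $L_\theta$ be the density of a column with respect to the uniform law. Under that law,
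$$\mathbb E[L_\theta L_{\theta'}]=\tfrac12\prod_i(1+\theta_i\theta_i')+\tfrac12\prod_i(1-\theta_i\theta_i')\le e^{\langle\theta,\theta'\rangle^2/2}. \tag{16}$$
Consider $k$ columns from a random crowd. Their $\chi^2$ divergence from the uniform law satisfies $1+\chi^2=\mathbb E_{\theta,\theta'}(\mathbb E[L_\theta L_{\theta'}])^k$, where $\theta,\theta'$ are independent draws of the crowd. The total variation distance is at most $\frac12\sqrt{\chi^2}$.

Second, suppose the estimator's observations in two worlds are within total variation $\delta$. Suppose also that $O$ is an average of $M$ i.i.d. signs, with mean $0$ in one world and mean $\mu\ge0$ in the other. Any statistic $\tilde g$ satisfies $\mathbb E_0|\tilde g|+\mathbb E_1|\tilde g-\mu|\ge\mu(1-\delta)$. Since $O$ has standard deviation at most $M^{-1/2}$, the error for $A^*$ in one of the worlds is at least
$$\mu(1-\delta)/4-M^{-1/2}. \tag{17}$$

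Now let the algorithm copy worker $1$. Put $m=\lfloor(N-1)/2\rfloor$ and $\mu=\min\{1,(\log N/(6n))^{1/4}\}$.

- In world 0, $\theta=0$.
- In world 1, draw $k$ uniformly from $\{1,\dots,m\}$. Set $\theta_1=\theta_{2k}=\theta_{2k+1}=\mu$ and all other entries to zero.

All these crowds are $1$-regular. The expectation in (16) equals $1+3\mu^4$ when the two draws of $k$ agree, and $1$ otherwise. Thus
$$\chi^2\le\frac{e^{3n\mu^4}-1}m\le\frac{\sqrt N-1}m\le1 .$$
So $\delta\le1/2$. The claim follows from (17), because $6^{-1/4}/8>1/13$. □

### 5.4. Proof for Proposition 4

We compare an algorithm that knows the workers with one that overfits noise.

- In world 1, draw $\varepsilon$ uniformly from $\{\pm1\}^N$ and set $\theta_i=\varepsilon_i/(2\sqrt N)$. The algorithm has $\theta$ built in, and draws each $\tilde z_j$ independently from $\Pr_\theta(z_j=\cdot\mid Y_j)$.
- In world 0, $\theta=0$. The algorithm draws $\tilde z$ from its conditional law given the batch table in world 1.

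All these crowds are $1$-regular. In world 0, the $c_j$ are independent fair signs. In world 1 they are i.i.d., with a mean $\mu$ that does not depend on $\varepsilon$. Taking $Z=\langle\varepsilon,Y\rangle/\sqrt N$, Cauchy–Schwarz gives
$$\mu=\mathbb E_\theta\bigl[\mathbb E_\theta(z\mid Y)^2\bigr]\ge\frac{(\mathbb E_\theta[zZ])^2}{\mathbb E_\theta Z^2}\ge\frac{1/4}{5/4}=\frac15 .$$

Let $W$ be an average of $N$ i.i.d. signs with mean $\nu$, where $0\le\nu\le n/(2N)$. Then $W-\nu$ is sub-Gaussian with variance proxy $1/N$. Using $W^2\le2\nu^2+2(W-\nu)^2$ and $N\ge n^{3/2}$,
$$\mathbb Ee^{nW^2/32}\le e^{n\nu^2/16}\Bigl(1-\frac n{8N}\Bigr)^{-1/2}\le e^{1/64}\sqrt{8/7}<1.09 . \tag{18}$$

For two draws of the crowd, $\langle\theta,\theta'\rangle=W/4$ with $W=\langle\varepsilon,\varepsilon'\rangle/N$. By (16), and (18) with $\nu=0$, the batch tables in the two worlds are within total variation $0.15$. This remains true after appending $\tilde z$, whose conditional law is the same in both worlds.

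It remains to append the spare columns. In world 1, replacing $\tilde z$ by $z$ does not change the joint law of $\varepsilon$, the table and the labels. Hence, given the table and $\tilde z$, the $\varepsilon_i$ are independent, and the law of $\varepsilon_i$ depends only on the row $H_i=(\tilde z_jY_{ij})_{j\le M}$. These rows are i.i.d.

For two conditionally independent draws $\varepsilon,\varepsilon'$, the products $\varepsilon_i\varepsilon_i'$ are therefore unconditionally i.i.d., with mean
$$\nu=\mathbb E\bigl[\mathbb E(\varepsilon_i\mid H_i)^2\bigr]\le2\,\mathrm I(\varepsilon_i;H_i)\le\frac{M}{2N}.$$
The first inequality is Pinsker's. The second holds because, given $\varepsilon_i$, each of the $M$ independent entries of $H_i$ has KL divergence at most $1/(4N)$ from a fair sign.

By (16), (18) and Jensen's inequality, the conditional law of the spare columns is on average within total variation $0.15$ of the uniform law, which is their law in world 0. Altogether $\delta\le0.3$. Then (17) gives an error of at least $0.035-M^{-1/2}$. If this occurs in world 1, it occurs for some fixed $\varepsilon$, and hence for a fixed crowd and algorithm. □

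## 6. Limitations

We report no experiments, and the constants are not optimized. The rate-optimal estimator may use $O(K^22^{\sqrt K})$ reruns, and we do not know whether polynomially many can attain the same rate. Our lower bound does not settle the best dependence on $K$ when $K\ll M/\log N$, or whether spare tasks can be avoided entirely. Scoring uses the fully assigned one-coin model. Proposition 5 needs only i.i.d. tasks, so it applies to any other binary model in which a fixed rule can be scored.

## References

Anonymous. Incentivizing high quality crowdsourcing information using Bayesian inference and reinforcement learning. Manuscript.

K. Balasubramanian, P. Donmez, and G. Lebanon. Unsupervised supervised learning II: Margin-based classification without labels. *JMLR*, 12, 2011.

T. Bonald and R. Combes. A minimax optimal algorithm for crowdsourcing. In *Proc. of NIPS*, 2017.

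O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1), 1979.

P. Donmez, G. Lebanon, and K. Balasubramanian. Unsupervised supervised learning I: Estimating classification and regression errors without labels. *JMLR*, 11, 2010.

Z. Hu, Y. Liang, Y. Liu, and J. Zhang. Inference aided reinforcement learning for incentive mechanism design in crowdsourcing. arXiv:1806.00206, 2018.

A. Jaffe, B. Nadler, and Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. In *Proc. of AISTATS*, 2015.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *Proc. of NIPS*, 2013.

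P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. of SODA*, 2012.

J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *JMLR*, 25, 2024.

J. Steinhardt and P. Liang. Unsupervised risk estimation using only conditional independence structure. In *Proc. of NIPS*, 2016.

T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *Proc. of COLT*, 2020.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *JMLR*, 17, 2016.
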